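# When Can Survival Models Be Evaluated under Dependent Censoring?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under dependent censoring, survival models are commonly analyzed by assuming a copula between the event and censoring times. A known copula identifies the survival curve, which suggests that it also permits a valid evaluation metric. We determine when this is true. For an Archimedean copula with analytic generator $\varphi$, a strictly proper score based on $m$ individuals with the same covariates exists if and only if $\varphi'$ is rational and $m$ is at least an explicit degree. The score has a closed form and needs no censoring model. For example, a Clayton copula with integer parameter $\theta$ needs exactly $\theta+1$ individuals, while no fixed number suffices for Frank or Gumbel. Below this degree, no procedure can select the true model over a suitable false one with worst-case error under $1/2$, at any sample size. This impossibility extends to general analytic copulas. Among them, only independence permits distribution-free evaluation on an ordinary test set.

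## 1 Introduction

An evaluation metric should at least prefer the true model to a false one. Under conditionally independent censoring, the censored log-likelihood does so whatever the censoring distribution (Rindt et al., 2022). This guarantee is lost when the event time $E$ and censoring time $C$ are dependent given the covariates $X$.

Lillelund, Qi and Greiner (2026) address dependence by assuming an Archimedean copula and imputing censored event times with the Copula-Graphic (CG) estimator. Their metric, IBS-Dep, targets a surrogate of the integrated Brier score (IBS). In their experiments it reduces estimation error, but it does not consistently improve the ranking of models. This raises a basic question: if the copula is known exactly, is there *any* metric that is guaranteed to prefer the true model?

**Contribution.** We answer this question through a single invariant, the *degree* $d(K)$ of the copula $K$. We characterize the analytic Archimedean copulas that admit a strictly proper score, find the exact number of matched individuals required, and construct a score attaining it (Theorem 3.4). We then show that the degree limits every evaluation procedure, including those that fit a censoring model (Theorem 3.5). Finally, we show that random group sizes restore strict properness for all these Archimedean copulas. To our knowledge, these are the first strictly proper scores under copula-dependent censoring that do not involve the censoring distribution, and the first impossibility results for evaluation with a known copula.

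## 2 Background and related work

### 2.1 Survival data

We scale follow-up to $[0,1]$ and observe $Z=(T,\delta)$, where $T=\min(E,C,1)$ and $\delta=\mathbf 1[E\le \min(C,1)]$. Given $X=x$, which we usually suppress, we assume
$$\Pr(E>t,\,C>c)=K(S(t),G(c))$$
for a known copula $K$.

The event curve $S$ belongs to the class $\mathcal S$ of survival functions with $S(0)=1$, $S(1)>0$, and a continuous positive density $f$ on $[0,1]$. The censoring curve $G$ is unknown. For $\eta\in(0,1)$, let $\mathcal G_\eta$ contain all censoring curves with $G(1-)\ge\eta$.

The law $P_{S,G}$ of $Z$ is determined by the at-risk curve $\pi(t)=\Pr(T>t)$ and the sub-density $h$ of observed events. For $t<1$,
$$\pi=K(S,G),\qquad h=f\,\partial_1K(S,G)\le f .$$

### 2.2 Copula-based estimation

We call $K$ *regular* if it is real analytic with $\partial_2K>0$ on $(0,1)^2$. For $0<p\le u<1$, let $v$ solve $K(u,v)=p$ and put $g(u,p)=\partial_1K(u,v)$. Then $g$ is analytic for $p<u$, and
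$$h=f\,g(S,\pi).\tag{2.1}$$

Throughout, an *Archimedean* copula is $K(u,v)=\varphi^{-1}(\varphi(u)+\varphi(v))$, where $\varphi$ is a continuous, convex, strictly decreasing generator, analytic on $(0,1)$, with $\varphi(0)=\infty$ and $\varphi(1)=0$. Such a copula is regular. Define
$$w(p)=-1/\varphi'(p),\qquad \lambda(t)=\frac{d}{dt}\varphi(S(t)).$$
The function $w$ is positive and nondecreasing, with $w(0+)=0$. The function $\lambda$ is bounded, continuous and positive on $(0,1]$, and it determines $S$. Equation 2.1 becomes
$$h=\lambda\,w(\pi).\tag{2.2}$$
This identity underlies the CG estimator (Zheng and Klein, 1995; Rivest and Wells, 2001). Under independence, $w(p)=p$ and $\lambda$ is the hazard.

### 2.3 Evaluation metrics

Weighted Brier scores (Graf et al., 1999), hazard-based scores (Dawid and Musio, 2014), and the general construction of Jonkers et al. (2026) assume a form of independent censoring. The copula likelihood (Foomani et al., 2023) allows dependence but requires a model for $G$. Komiyama and Matsuda (2026) leave the dependence unrestricted and derive sharp bounds on IBS differences. Their ambiguity comes from not knowing the copula (Tsiatis, 1975), whereas ours persists when it is known.

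Casalaina-Martin et al. (2017) introduced elicitation from several observations. For finite outcome spaces, they obtain lower bounds from intersecting mixtures and, assuming an identification function, from the polynomial form of level sets. We use both principles. Here the nuisance is an entire monotone curve, and the score need not be continuous or even measurable in the forecast. Corollary 3.6 is similar in spirit to Chamberlain's (2010) characterization of the logit link in panel data.

## 3 The matched score

### 3.1 Definition

A *matched group* consists of $m$ conditionally independent outcomes sharing one covariate value. An ordinary test set has $m=1$.

**Definition 3.1.** An *$m$-score* assigns to each $\widehat S\in\mathcal S$ a bounded Borel function $L(\widehat S;z_1,\dots,z_m)$. It is *strictly proper* if, under $P_{S,G}^{\otimes m}$,
$$\mathbb E\,L(S;Z_1,\dots,Z_m)<\mathbb E\,L(\widehat S;Z_1,\dots,Z_m)$$
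for all distinct $S,\widehat S\in\mathcal S$ and all $G$ with $G(1-)>0$.

Many metrics, including IBS-Dep, first estimate auxiliary curves from data. The next definition covers all such procedures.

**Definition 3.2.** Fix $\eta$, a law of $X$, and two measurable models $S_0(\cdot\mid x),S_1(\cdot\mid x)\in\mathcal S$. A possibly randomized rule observes $n$ independent matched groups, with their covariates, and selects a model. The *selection error* is
$$\mathrm{err}_n=\inf_{\text{rules}}\ \max_{i\in\{0,1\}}\ \sup_{G}\ \Pr\nolimits_{S_i,G}(\text{the rule does not select } i),$$
where the supremum is over measurable maps $x\mapsto G(\cdot\mid x)\in\mathcal G_\eta$.

**Definition 3.3.** The *degree* $d(K)\in\{1,2,\dots,\infty\}$ is the supremum over $u\in(0,1)$ of the least total degree of a nonzero real polynomial vanishing on $\{(p,g(u,p)):0<p<u\}$.

For Archimedean $K$, this is the degree of the curve $y=w(p)$, so it is finite exactly when $w$ is algebraic.

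Suppose that $w=D/N$ is rational and in lowest terms. Neither polynomial vanishes on $(0,1)$, so we take both to be positive there. Since $N(p)y-D(p)$ is irreducible,
$$d(K)=\max(\deg D,\ 1+\deg N).$$
Write $D(p)=\sum_jD_jp^j$, $N(p)=\sum_jN_jp^j$ and $\widehat\lambda=(\varphi\circ\widehat S)'$. The *matched score* is
$$L(\widehat S)=\sum_jD_j\int_0^1\widehat\lambda(t)^2\prod_{i=1}^{j}\mathbf 1[t_i>t]\,dt\;-\;2\delta_1\widehat\lambda(t_1)\sum_jN_j\prod_{i=2}^{j+1}\mathbf 1[t_i>t_1].\tag{3.1}$$
It uses $d(K)$ outcomes. Under independence it is the known quadratic hazard score.

### 3.2 Theoretical analysis

We state the results and explain the main ideas here. Complete proofs are in Appendix A.

First, we determine when a strictly proper score exists.

**Theorem 3.4 (Proper scores).** *Let $K$ be Archimedean. A strictly proper $m$-score exists if and only if $w$ is rational and $m\ge d(K)$. In that case (3.1) is strictly proper, with*
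$$\mathbb E\,L(\widehat S)-\mathbb E\,L(S)=\int_0^1D(\pi)\,(\widehat\lambda-\lambda)^2\,dt.\tag{3.2}$$
*The condition remains necessary if properness is required only for continuous $G$.*

A proper score produces a polynomial identity satisfied by $(\pi,h)$ for every censoring curve. Several events fall in a window of length $\varepsilon$ with probability $O(\varepsilon^2)$. To first order, the identity is therefore linear in the value of $h$ on that window, and this forces $w$ to be rational.

Second, we turn to arbitrary evaluation procedures.

**Theorem 3.5 (Model selection).**

*(a) Let $K$ be regular, $m<d(K)$, and $X$ uniform on $[0,1]$. For every $S_0\in\mathcal S$ and $\eta\in(0,1)$, there is $S_1\in\mathcal S$, different from $S_0$, such that these two covariate-free models have*
$$\mathrm{err}_n=\tfrac12\qquad\text{for every }n.$$
*This holds even if every $G(\cdot\mid x)$ must be continuous. Moreover, no strictly proper $m$-score exists.*

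*(b) Let $K$ be Archimedean and $m\ge2d(K)$. For every $\eta$, every law of $X$, and any two models that differ with positive probability, $\mathrm{err}_n\le e^{-cn}$ for some $c>0$. If $w$ is rational or $K$ is Clayton, $m\ge d(K)$ suffices.*

Thus, for Archimedean copulas, some fixed group size permits model selection exactly when $\varphi'$ is **algebraic**, and permits a strictly proper score exactly when $\varphi'$ is **rational**. For part (a), we construct random censoring curves under which two different event curves give exactly the same law for a matched group.

**Corollary 3.6 (Ordinary test sets).** *For regular $K$ and $m=1$, the following are equivalent:*

1. *$K$ is the independence copula.*
2. *A strictly proper score exists.*
3. *$\mathrm{err}_n\to0$ for every $\eta$, every law of $X$, and any two models that differ with positive probability.*

Without a positivity bound on $G$, the ambiguity at $m=1$ can equal the entire bias of the Kaplan-Meier (KM) estimator.

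**Proposition 3.7.** *Let $w$ be convex and bounded, as for Clayton and Frank with $\theta>0$. Let $G\in\mathcal G_\eta$ be continuous, and let $S^{\mathrm{KM}}(t)=\exp(-\int_0^th/\pi)$ be the KM limit under $P_{S,G}$. If $S'\in\mathcal S$ satisfies*
$$P_{S,G}=\int P_{S',G'}\,d\mu(G')$$
*for some law $\mu$ on arbitrary censoring curves, then $S\le S'\le S^{\mathrm{KM}}$. Both endpoints are attained.*

Finally, the obstruction disappears when the group size is unbounded.

**Proposition 3.8.** *Every Archimedean copula admits a strictly proper score with finite variance that uses a matched group of almost surely finite random size. The size is drawn independently of the data, from a law depending only on $K$.*

## 4 Standard copula families

### 4.1 Results and takeaways

Table 1 gives the smallest group sizes for common families. The degrees are computed in Appendix A.6.

**Table 1.** Least fixed group size $m$. An entry $\infty$ means that none suffices.

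| Copula | $w(p)$, up to a constant | Strictly proper score | Model selection |
|---|---|---|---|
| Independence | $p$ | $1$ | $1$ |
| Ali-Mikhail-Haq, $\theta\in[-1,1)\setminus\{0\}$ | $p(1-\theta+\theta p)$ | $2$ | $2$ |
| Joe, integer $\theta\ge2$ | $\frac{1-(1-p)^\theta}{(1-p)^{\theta-1}}$ | $\theta$ | $\theta$ |
| Clayton, integer $\theta\ge1$ | $p^{1+\theta}$ | $\theta+1$ | $\theta+1$ |
| Clayton, $\theta=a/b>0$ in lowest terms, $b\ge2$ | $p^{1+\theta}$ | $\infty$ | $a+b$ |
| Clayton, irrational $\theta>0$ | $p^{1+\theta}$ | $\infty$ | $\infty$ |
| Frank, $\theta\ne0$ | $(e^{\theta p}-1)/\theta$ | $\infty$ | $\infty$ |
| Gumbel, $\theta>1$ | $p(-\log p)^{1-\theta}$ | $\infty$ | $\infty$ |
| Gaussian, $0<\lvert\rho\rvert<1$ | not Archimedean | $\infty$ | $\infty$ |

**The copula family matters.** Lillelund et al. (2026) simulate Clayton and Frank dependence at Kendall's $\tau=0.5$. For Clayton this means $\theta=2$, so triples suffice and pairs do not. For Frank, no fixed group size suffices.

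**The Clayton score controls the oracle IBS.** For integer $\theta$ and $\varphi(p)=(p^{-\theta}-1)/\theta$, the matched score is
$$L(\widehat S)=\int_0^{\min(t_1,\dots,t_{\theta+1})}\widehat\lambda^2\,dt-2\delta_1\widehat\lambda(t_1),\qquad\widehat\lambda=\widehat f/\widehat S^{\,\theta+1}.\tag{4.1}$$
Because $|\varphi'|\ge1$, we have $|\widehat S(t)-S(t)|\le\int_0^1|\widehat\lambda-\lambda|$. By (3.2), the excess IBS under uncensored event times satisfies
$$\int_0^1(\widehat S-S)^2\,dt\le\pi(1-)^{-\theta-1}\,\big[\mathbb E\,L(\widehat S)-\mathbb E\,L(S)\big].$$

**Frank admits a Poisson score.** For $\theta>0$, draw $k$ from a Poisson$(\theta)$ law conditioned to be positive. Then $\mathbb E\,p^k=w(p)/w(1)$. By (2.2), the score
$$L(\widehat S)=w(1)\int_0^{\min(t_1,\dots,t_k)}\widehat\lambda^2\,dt-2\delta_1\widehat\lambda(t_1)\tag{4.2}$$
has excess risk $\int w(\pi)(\widehat\lambda-\lambda)^2$, so it is strictly proper.

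## 5 Discussion

### 5.1 Main findings and implications

Knowing the copula does not make the censoring distribution ignorable. Under either truth in Theorem 3.5(a), the true model wins the oracle IBS comparison by the same fixed margin $\int(S_0-S_1)^2$. Hence no metric can uniformly recover even the sign of an IBS difference. This applies to IBS-Dep, to inverse weighting, and to any copula correction of concordance or calibration. A guarantee needs further information, such as matched outcomes or restrictions on how censoring varies with the covariates.

### 5.2 Limitations and future work

The negative results concern exact properness and worst-case guarantees. The competitor $S_1$ depends on $m$ and may be close to $S_0$. The unfavorable censoring curves vary rapidly with $x$, so there is no conflict with consistent estimation under smoothness assumptions (Braekers and Veraverbeke, 2005).

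For algebraic $w$ outside the rational and Clayton cases, we locate the selection threshold only between $d(K)$ and $2d(K)$. For non-Archimedean copulas we prove only the negative result.

### 5.3 User guide

Form groups within covariate strata and average (3.1), (4.1) or (4.2) over them. If matching is approximate, the partners have their own at-risk curves $\pi_i$. Telescoping the product $\prod_i\pi_i$ shows that the mean of (4.1) changes by at most
$$\|\widehat\lambda\|_\infty^2\sum_{i\ge2}\|\pi_i-\pi_1\|_{L^1}.$$
Partners therefore need only have similar distributions of observed time.

## A Theoretical properties and derivations

We first verify the scores and prove that rationality is necessary. We then prove both parts of Theorem 3.5, and finish with ordinary test sets and the examples.

### A.1 Properness of the matched scores

**Proof of sufficiency in Theorem 3.4.** By independence within the group and (2.2), the mean of (3.1) is
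$$\int\widehat\lambda^2D(\pi)-2\int\widehat\lambda\,N(\pi)\,h=\int(\widehat\lambda^2-2\widehat\lambda\lambda)\,D(\pi).\tag{A.1}$$
This gives (3.2). Since $D(\pi)>0$ on $(0,1)$, the excess vanishes only if $\widehat S=S$. ∎

**Proof of Proposition 3.8.** We use the randomized telescoping of Rhee and Glynn (2015). The functions $N=1/(1+w)$ and $D=w/(1+w)$ extend continuously to $[0,1]$. Let $\widehat\pi_n$ be the empirical survival curve of $t_2,\dots,t_{n+1}$, and put
$$L_n=\int\widehat\lambda^2D(\widehat\pi_n)-2\delta_1\widehat\lambda(t_1)N(\widehat\pi_n(t_1)).$$
Define $L_\infty$ with $\pi$ in place of $\widehat\pi_n$. Its mean is (A.1).

Uniform continuity and $\operatorname{Var}\widehat\pi_n(t)\le1/(4n)$ give $\mathbb E(L_n-L_\infty)^2\le C_{\widehat S}\,e_n$, where $e_n\to0$ depends only on $K$. Choose increasing $n_k$ with $e_{n_k}\le4^{-k}$. Draw $k\ge1$ with probability $2^{-k}$ and report $2^k(L_{n_k}-L_{n_{k-1}})$, where $L_{n_0}=0$. The second moment is $\sum_k2^kO(4^{-k})<\infty$, and the mean telescopes to (A.1). ∎

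### A.2 Necessity of a rational derivative

Suppose the condition of Theorem 3.4 fails. By analyticity, on every subinterval of $(0,1)$,
$$Aw+B=0\ \text{ for polynomials with }\deg A\le m-1,\ \deg B\le m\quad\Longrightarrow\quad A=0.\tag{A.2}$$

Let $\mathcal X=W^{1,1}[0,1]\times L^1[0,1]$. A *polynomial of degree at most $k$* on $\mathcal X$ is a function that is bounded on balls and is such a polynomial on every finite-dimensional affine subspace. By equivalence of norms on bivariate polynomials of degree at most $k$, its first and second derivatives in unit directions on a ball are bounded by a constant times its supremum on a larger ball.

We write $\lim_{\mathcal U}$ for limits along a fixed free ultrafilter on $\mathbb N$. If polynomials of degree at most $k$ are uniformly bounded on each ball, their pointwise $\mathcal U$-limit is again such a polynomial.

For $\kappa>0$, define
$$\Pi=\{\varphi^{-1}\circ\Gamma:\ \Gamma\in C^1[0,1],\ \Gamma(0)=0,\ \Gamma'\ge\kappa\}.$$
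The last condition says that $-\pi'\ge\kappa w(\pi)$ on $(0,1]$. In particular, $(\pi,w(\pi))\in\mathcal X$ for $\pi\in\Pi$.

**Lemma A.1.** *Assume (A.2). If a polynomial $F$ of degree at most $m$ satisfies $F(\pi,w(\pi))=0$ for all $\pi\in\Pi$, then $F=0$ on $\Pi\times L^1$.*

*Proof.* We induct on the degree, the case of constants being trivial. Fix $t\in(0,1)$. For small $\varepsilon=1/n$, let
$$e_\varepsilon=(0,\ \varepsilon^{-1}\mathbf 1_{[t,t+\varepsilon)}),\qquad F_t(x)=\lim\nolimits_{\mathcal U}\ \partial F(x)[e_\varepsilon].$$
Since $\|e_\varepsilon\|=1$, $F_t$ is a polynomial of lower degree. We show that it also satisfies the hypothesis.

Fix $\pi\in\Pi$, put $p=\pi(t)$, and take $0<\zeta<\pi(1)/2$. Let $a_\varepsilon$ and $b_\varepsilon$ be smooth nondecreasing functions that rise from $0$ to $1$ on $[t-\varepsilon^2,t]$ and $[t+\varepsilon,t+\varepsilon+\varepsilon^2]$, respectively. For $r\in[0,\zeta]$, set
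$$\pi_{\varepsilon,r}=\pi-ra_\varepsilon-(\zeta-r)b_\varepsilon .$$
This curve agrees with $\pi$ near $0$, lies below it, and decreases at least as fast. As $w$ is nondecreasing, $\pi_{\varepsilon,r}\in\Pi$.

Let $y_\varepsilon$ equal $w(\pi)$ before $t$, zero on $[t,t+\varepsilon)$, and $w(\pi-\zeta)$ afterwards. The point $x_\varepsilon(r)=(\pi_{\varepsilon,r},y_\varepsilon)$ is affine in $r$ and stays in a fixed ball. In the norm of $\mathcal X$,
$$(\pi_{\varepsilon,r},w(\pi_{\varepsilon,r}))=x_\varepsilon(r)+\varepsilon\,w(p-r)\,e_\varepsilon+O(\varepsilon^2).$$
Apply $F$, expand to first order, and divide by $\varepsilon$. Uniformly in $r$,
$$0=B_\varepsilon(r)+A_\varepsilon(r)\,w(p-r)+O(\varepsilon),$$
where $A_\varepsilon(r)=\partial F(x_\varepsilon(r))[e_\varepsilon]$ and $B_\varepsilon(r)=F(x_\varepsilon(r))/\varepsilon$. These are polynomials in $r$ of degrees at most $m-1$ and $m$. The $A_\varepsilon$ are uniformly bounded on $[0,\zeta]$, and the display shows that the $B_\varepsilon$ are too. Taking $\mathcal U$-limits and using (A.2) gives $\lim_{\mathcal U}A_\varepsilon=0$.

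The point $x_\varepsilon(0)$ is within $O(\zeta+\varepsilon)$ of $(\pi,w(\pi))$. Therefore $F_t(\pi,w(\pi))=O(\zeta)$. Letting $\zeta\to0$ shows that this value is zero. By induction, $F_t=0$ on $\Pi\times L^1$ for every $t$.

For fixed $(\pi,y)\in\Pi\times L^1$, the derivative of $F$ in $y$ is represented by a function in $L^\infty$. By Lebesgue differentiation, this function equals $F_t(\pi,y)=0$ for almost every $t$. Hence $F(\pi,y)=F(\pi,w(\pi))=0$. ∎

**Proof of necessity in Theorem 3.4.** Suppose $L$ is strictly proper for continuous $G$. We use a discrete envelope argument, in the spirit of Milgrom and Segal (2002).

*Step 1: a family of forecasts.* Fix $S\in\mathcal S$ and a nonzero continuous $\beta:[0,1]\to[0,1]$ with support in $(0,1)$. For $s\in[0,1]$, let $S_s\in\mathcal S$ correspond to $(1+s\beta)\lambda$. Put $\kappa=2\sup\lambda$ and $M_s(\pi,h)=(\pi,(1+s\beta)h)$.

Associate with $(\pi,h)\in\mathcal X$ the signed measure having density $h$ on $\{\delta=1\}$, density $-\pi'-h$ on $\{\delta=0\}$, and mass $\pi(1)$ at $(1,0)$. Let $Q_s(\pi,h)$ be the integral of $L(S_s;\cdot)$ against its $m$-fold product. This is a polynomial of degree at most $m$.

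For $\pi\in\Pi$, the curve $G=\varphi^{-1}(\varphi(\pi)-\varphi(S_s))$ is continuous, positive and nonincreasing. By (2.2), $M_s(\pi,\lambda w(\pi))$ represents $P_{S_s,G}$. Properness gives
$$(Q_{s'}-Q_s)\circ M_s\ge0\quad\text{on }\ \mathcal V=\{(\pi,\lambda w(\pi)):\pi\in\Pi\}.\tag{A.3}$$

By Baire's theorem, there is an integer $k$ for which $\{s:\sup|L(S_s;\cdot)|\le k\}$ is dense in some interval. Let $\Sigma$ be its intersection with that interval, whose length $\ell$ we may take as small as we wish. The $Q_s$, $s\in\Sigma$, are uniformly bounded on each ball.

*Step 2: a polynomial identity.* Fix $a<b$ in $\Sigma$. For large $n$, choose $a=s_0<\dots<s_n=b$ in $\Sigma$, each within $n^{-2}$ of the equally spaced grid. Write $H_j=Q_{s_j}-Q_a$ and define
$$U_n=\sum_{j=1}^n(H_j-H_{j-1})\circ M_{s_{j-1}},\qquad V_n=\sum_{j=1}^n(H_j-H_{j-1})\circ M_{s_j}.$$
By (A.3), $U_n\ge0\ge V_n$ on $\mathcal V$. Summation by parts gives
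$$U_n=(Q_b-Q_a)\circ M_b-\sum_{j=1}^n\big(H_j\circ M_{s_j}-H_j\circ M_{s_{j-1}}\big)\tag{A.4}$$
and
$$U_n-V_n=\sum_{j=1}^{n-1}\big(H_j\circ M_{s_{j+1}}-2H_j\circ M_{s_j}+H_j\circ M_{s_{j-1}}\big)-\big(H_n\circ M_{s_n}-H_n\circ M_{s_{n-1}}\big).$$
On each ball, the first differences are $O(n^{-1})$ and the second differences are $O(n^{-2})$. Thus $U_n$ is uniformly bounded on balls and $U_n-V_n\to0$. The polynomial $W=\lim_{\mathcal U}U_n$ therefore vanishes on $\mathcal V$.

Apply Lemma A.1 to $(\pi,y)\mapsto W(\pi,\lambda y)$. Since $\lambda L^1$ is dense in $L^1$, we obtain $W=0$ on $\Pi\times L^1$.

*Step 3: the score has ties.* Fix $\pi\in\Pi$ and set
$$\|H\|_\pi=\sup_{\|h\|_1\le1}|H(\pi,h)|,\qquad\Theta=\sup_{s,s'\in\Sigma}\|Q_s-Q_{s'}\|_\pi<\infty .$$
For polynomials $H$ of degree at most $m$,
$$\|H\circ M_s-H\circ M_{s'}\|_\pi\le c_m|s-s'|\,\|H\|_\pi,$$
where $c_m$ depends only on $m$. Also $\|H\|_\pi\le\|H\circ M_b\|_\pi$, because $1+b\beta\ge1$. Taking the $\mathcal U$-limit in (A.4) now yields
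$$\|Q_b-Q_a\|_\pi\le c_m(b-a)\,\Theta .$$
Hence $\Theta\le c_m\ell\,\Theta$, and choosing $\ell<1/c_m$ forces $\Theta=0$. Distinct forecasts $S_a,S_b$ then have the same expected score under a law whose event curve is $S_a$. This contradicts strict properness. ∎

### A.3 Indistinguishable models

The next lemma matches moments at all times simultaneously while keeping the paths monotone.

**Lemma A.2.** *Let $I$ be a nondegenerate compact interval. Let $\gamma:I\to\mathbb R^2$ be analytic, and suppose no nonzero polynomial of degree at most $m$ vanishes on its image. There is $\varepsilon_0>0$ with the following property.*

*Suppose $\gamma^0,\gamma^1:[0,1]\times I\to\mathbb R^2$ are $C^1$ in their first argument and satisfy*
$$|\gamma^i(\tau,q)-\gamma(q)|+|\partial_\tau\gamma^i(\tau,q)|\le\varepsilon_0 .$$
*Then there are random nondecreasing right-continuous step functions $J^0,J^1:[0,1)\to I$ such that the two processes $\tau\mapsto\gamma^i(\tau,J^i(\tau))$ have the same mixed moments of order at most $m$.*

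*Proof.* *Step 1: paths.* By analyticity, there are finite sets $I_0<I_1<\dots<I_m$ in $I$ such that, for each $j$, no nonzero polynomial of degree at most $m$ vanishes on $\gamma(I_j)$. Let $\Delta_k=\{0<s_1<\dots<s_k<1\}$, with $\Delta_0$ a point. Define
$$\Omega=\bigsqcup_{k=0}^m\Delta_k\times I_0\times\dots\times I_k ,$$
and give it the measure $\nu$ that is Lebesgue in the times and counting in the levels. A point $(s,q)\in\Omega$ encodes the step function $J$ that starts at $q_0$ and jumps to $q_j$ at $s_j$.

For any one of $\gamma^0,\gamma^1,\gamma$, the resulting path has an initial value $a_0$, jumps $a_j$ at $s_j$, and a derivative $v$ between jumps. For a multi-index $\beta\in\mathbb N_0^2\setminus\{0\}$, define the signed measure
$$\xi^\beta=\sum_{j=1}^ka_j^\beta\,\delta_{s_j}+\mathbf 1[|\beta|=1]\,v(\tau)^\beta\,d\tau .$$

*Step 2: a moment operator.* Consider the finitely many tuples $\alpha=(\alpha_0,\dots,\alpha_r)$ of multi-indices with $r\ge0$, $\alpha_1,\dots,\alpha_r\ne0$ and $\sum_j|\alpha_j|\le m$. For $\rho\in L^\infty(\nu)$, let $(\mathcal A\rho)_\alpha$ be the density on $\Delta_r$ of
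$$\int a_0^{\alpha_0}\;\xi^{\alpha_1}\otimes\dots\otimes\xi^{\alpha_r}\ \rho\,d\nu .\tag{A.5}$$

To see that this density exists and is bounded, expand the product. In each term, some coordinates equal jump times, necessarily distinct on $\Delta_r$, and the others carry a component of $v\,d\tau$. The density of that term is $\rho$ times a monomial in the $a_j$ and $v$, summed over levels and integrated over the unused jump times. Thus
$$\mathcal A:L^\infty(\nu)\to\bigoplus_\alpha L^\infty(\Delta_r)$$
is bounded. Write $\mathcal A^0,\mathcal A^1,\mathcal A^*$ for the operators of $\gamma^0,\gamma^1,\gamma$. The same expansion gives $\|\mathcal A^i-\mathcal A^*\|=O(\varepsilon_0)$.

The vector $\mathcal A\rho$ determines all mixed moments of order at most $m$. Indeed, write each path coordinate as its initial value plus the integral of its increments. Multiply out, and split the domain of integration by the order and ties of its variables. A product of at least two increment measures, restricted to their diagonal, retains only the products of their atoms. A block of tied variables therefore contributes $\xi^\beta$, where $\beta$ counts its coordinates of each type. Each moment is consequently a sum of measures (A.5), evaluated on sets depending only on the chosen times.

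*Step 3: $\mathcal A^*$ has a bounded right inverse.* For $\gamma$ we have $v=0$. Paths with $k$ jumps contribute nothing to components with $r>k$. To components with $r=k$, they contribute
$$\sum_{q\in I_0\times\dots\times I_k}\rho(s,q)\ \gamma(q_0)^{\alpha_0}\prod_{j=1}^k\big(\gamma(q_j)-\gamma(q_{j-1})\big)^{\alpha_j}.$$

As $\alpha$ varies, the functions of $q$ multiplying $\rho$ are linearly independent. Passing from points to their increments is an invertible linear change of variables. Moreover, a polynomial of degree at most $m$ that vanishes on $\gamma(I_0)\times\dots\times\gamma(I_k)$ is zero, as one sees by treating one factor at a time.

We can therefore prescribe all components with $r=k$ by choosing $\rho$ on the $k$-jump paths, using a fixed matrix at each $s$. Doing this for $k=m,m-1,\dots,0$ gives a bounded linear right inverse $\mathcal R$.

*Step 4: positivity.* For small $\varepsilon_0$, the operator $\mathcal A^1\mathcal R$ is within $1/2$ of the identity. Set
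$$\rho^0=1/\nu(\Omega),\qquad\rho^1=\rho^0+\mathcal R(\mathcal A^1\mathcal R)^{-1}(\mathcal A^0-\mathcal A^1)\rho^0 .$$
Then $\mathcal A^1\rho^1=\mathcal A^0\rho^0$ and $\|\rho^1-\rho^0\|_\infty=O(\varepsilon_0)$. Hence $\rho^1>0$ for small $\varepsilon_0$. The component $\alpha=(0)$ shows that $\rho^1$ has mass one. Draw $J^i$ from $\rho^i\,d\nu$. ∎

**Proof of Theorem 3.5(a).** *Step 1: the competitor.* Consider the Wronskian in $p$ of the functions $p^ig(u,p)^j$, $i+j\le m$. Analytic functions are linearly independent exactly when their Wronskian is not identically zero. Since $m<d(K)$, this Wronskian is a nonzero analytic function on the connected set $\{0<p<u<1\}$. It is therefore nonzero at some point whose first coordinate is $u_0=S_0(t_0)$, with $t_0\in(0,1)$.

Put $j^*=S_0(1)-K(S_0(1),\eta)\in(0,S_0(1))$ and $I=[j^*/3,2j^*/3]$. Lemma A.2 applies to
$$\gamma(q)=\big(u_0-q,\ g(u_0,u_0-q)\big).$$

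Write $t=t_0+\ell\tau$ on a short window $[t_0,t_0+\ell)$, with $t_0+\ell<1$. Take smooth nonnegative nonzero functions $b_1,b_2$ with disjoint supports in $(0,1)$. Set $f_1=f_0$ outside the window, and inside it set
$$f_1(t)=f_0(t)\,\big[1+\ell\,(b_1(\tau)-c_\ell b_2(\tau))\big].$$
Choose $c_\ell$ so that $\int(f_1-f_0)=0$. It stays bounded as $\ell\to0$. For small $\ell$, this defines $S_1\in\mathcal S$, different from $S_0$ but equal to it outside the window. The maps
$$\gamma^i(\tau,q)=\Big(S_i(t)-q,\ \ \frac{f_i(t)}{f_0(t)}\,g\big(S_i(t),S_i(t)-q\big)\Big)$$
satisfy the bound in Lemma A.2 with $O(\ell)$ on the right. Fix $\ell$ small enough to obtain $J^0,J^1$.

*Step 2: the censoring curves.* Regard $J^i$ as a function of $t$, extended by $0$ before the window and by $j^*$ after it. Define $G^i$ by
$$S_i-K(S_i,G^i)=J^i.\tag{A.6}$$
The function $u-K(u,v)$ is nondecreasing in $u$ and strictly decreasing in $v$. Since $S_i$ decreases and $J^i$ is nondecreasing, $G^i$ is nonincreasing. It is right-continuous, with $G^i(1-)=\eta$.

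Inside the window, (2.1) gives $(\pi,h/f_0)=\gamma^i(\tau,J^i)$. Outside it, $(\pi,h)$ is deterministic and does not depend on $i$. All mixed moments of $(\pi,h)$ of order at most $m$ therefore agree. Products of the indicators of $\{T>t\}$, $\{T\le t,\delta=1\}$ and the whole space determine the law of a group. By Fubini's theorem,
$$\mathbb E\,P_{S_0,G^0}^{\otimes m}=\mathbb E\,P_{S_1,G^1}^{\otimes m}.\tag{A.7}$$
For a strictly proper score, $L(S_1)-L(S_0)$ would have positive mean under the left side and negative mean under the right. So no such score exists.

*Step 3: continuous censoring.* Let $U$ be uniform on $[0,1]$. For small $e>0$, replace $J^i$ in (A.6) by $J^i_e(t)=\mathbb E_UJ^i(t-eU)$. This gives a continuous $G^i_e\in\mathcal G_\eta$.

Before time $1$, the law $P_{S_i,G^i}$ consists of events with measure $h\,dt$ and censorings with measure $(f_i-h)\,dt+dJ^i$. The random map $T\mapsto\min(T+eU,1)$ turns $dJ^i$ into $dJ^i_e$. It changes the two densities by $o(1)$ in $L^1$ as $e\to0$. Replacing $G^i$ by $G^i_e$ also turns $dJ^i$ into $dJ^i_e$, and changes the bounded function $h$ only on a set of length $O(e)$.

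Apply this random map independently to each coordinate in (A.7). Dominated convergence shows that the two mixtures $\mathbb E\,P_{S_i,G^i_e}^{\otimes m}$ are at total variation distance $\chi_e\to0$.

*Step 4: covariates.* We use a standard randomization over small cells (cf. Robins and Ritov, 1997). Split $[0,1]$ into $M$ equal cells. Under hypothesis $i$, assign an independent copy of $G^i_e$ to each cell.

With probability at least $1-n^2/M$, the $n$ covariates lie in distinct cells. Given such covariates, the groups are independent draws from the corresponding mixture. For any rule, the two average error probabilities therefore sum to at least $1-n^2/M-n\chi_e$. Letting $M\to\infty$ and $e\to0$ gives $\mathrm{err}_n\ge1/2$. A fair coin attains this value. ∎

### A.4 Distinguishable models

For $S\in\mathcal S$, let $\mathcal C_S$ be the set of mixtures $\int P_{S,G}^{\otimes m}\,d\mu(G)$ over laws $\mu$ on $\mathcal G_\eta$.

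**Lemma A.3.** *Under the assumptions of Theorem 3.5(b), $\mathcal C_{S_0}\cap\mathcal C_{S_1}=\emptyset$ whenever $S_0\ne S_1$.*

*Proof.* If $w$ is rational and $m\ge d(K)$, the matched score separates the two sets.

Otherwise, suppose that $\mu_0$ and $\mu_1$ give the same mixture. Then the mixed moments of $\pi(t)$ and $\int_0^th$ agree up to order $m$. Since $h$ is bounded and right-continuous on $(0,1)$, we may take right derivatives. The moments of $(\pi(t),h(t))$ therefore agree up to order $m$ at every $t\in(0,1)$. Fix $t$ with $\lambda_0(t)\ne\lambda_1(t)$, and suppress it.

For Clayton with $\theta=a/b$, the polynomial $(h/\lambda_0)^b-\pi^{a+b}$ has degree $a+b=d(K)$ (Appendix A.6). It vanishes under $\mu_0$ and has a constant nonzero sign under $\mu_1$, a contradiction.

In general, let $R(p,y)$ be the irreducible polynomial of degree $d=d(K)$ vanishing on $y=w(p)$, and put $R_i(p,y)=R(p,y/\lambda_i)$. These two polynomials are not proportional. Otherwise $R$ would contain only one power of $y$, which is impossible because $w>0$. They are thus coprime, and their common real zero set $Y$ is finite by Bézout's theorem. Since $m\ge2d$, both $R_0^2$ and $R_1^2$ have mean zero under both laws. Both laws of $(\pi,h)$ are therefore supported on $Y$.

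We recall why polynomials of degree at most $2d-2$ interpolate every function on $Y$. Homogenize $R_0,R_1$, and choose a real linear form $l$ that is nonzero at all their common complex projective zeros. Modulo $l$, they are coprime binary forms of degree $d$. Their Sylvester matrix is invertible, so they generate every binary form of degree at least $2d-1$. Hence, on $Y$, each form of degree $k\ge2d-1$ equals $l$ times a form of degree $k-1$. The dimension of the space of restrictions to $Y$ thus stops growing by degree $2d-2$, and its eventual value is $|Y|$.

The two laws of $(\pi,h)$ are consequently equal. Under this common law, $\lambda_0w(\pi)=h=\lambda_1w(\pi)$ with $w(\pi)>0$, a contradiction. ∎

**Proof of Theorem 3.5(b).** We follow the classical separation argument for tests (Kraft, 1955). Viewed as a set of laws of $\min(C,1)$, $\mathcal G_\eta$ is weakly compact and metrizable. Weak convergence of $G$ gives bounded almost-everywhere convergence of $\pi$ and $h$. Hence $G\mapsto P_{S,G}$ is weakly continuous, and each $\mathcal C_S$ is convex and weakly compact.

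Let $(\psi_k)$ be dense in the unit ball of continuous functions on $([0,1]\times\{0,1\})^m$. Define
$$c_k(x)=\min_{i\in\{0,1\}}\ \inf_{G\in\mathcal G_\eta}\ (-1)^i\int\psi_k\,dP_{S_i(\cdot\mid x),G}^{\otimes m}.$$
This is measurable, since the infimum may be taken over a countable dense set.

Where the models differ, Lemma A.3 and the Hahn-Banach theorem give some $k$ with $c_k(x)>0$. Take the first such $k$, and set $\psi_x=\psi_k$ and $c(x)=c_k(x)$. Elsewhere set both to zero. Then $\bar c=\mathbb E\,c(X)>0$.

Select model $0$ when the sum of $\psi_X(Z_1,\dots,Z_m)$ over the $n$ groups is positive. By Hoeffding's inequality, each error probability is at most $\exp(-n\bar c^{\,2}/2)$, uniformly in $G$. ∎

### A.5 Ordinary test sets

**Proof of Corollary 3.6.** By Theorems 3.4 and 3.5, it suffices to show that $d(K)=1$ forces independence. If $d(K)=1$, then $g(u,\cdot)$ is affine for every $u$. For almost every $u$, $\partial_1K(u,\cdot)$ is the distribution function of a law on $(0,1)$, so $g(u,0+)=0$ and $g(u,u-)=1$. Thus $g(u,p)=p/u$, first for almost every $u$ and then everywhere by continuity. This says that $\partial_1K=K/u$. Hence $K(u,v)/u$ is constant in $u$ and equals $K(1,v)=v$. ∎

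**Proof of Proposition 3.7.** Let $\widetilde\pi=K(S',G')\in[0,S']$, and let $\lambda_{S'}$ and $f_{S'}$ correspond to $S'$. Then $\pi=\mathbb E_\mu\widetilde\pi$ and $h=\lambda_{S'}\,\mathbb E_\mu w(\widetilde\pi)$ almost everywhere. Convexity and $w(0)=0$ give
$$w(\pi)\le\mathbb E_\mu w(\widetilde\pi)\le\pi\,w(S')/S'.$$
The first inequality yields $\lambda_{S'}\le\lambda$, so $S'\ge S$. The second yields $f_{S'}/S'\ge h/\pi$, so $S'\le S^{\mathrm{KM}}$.

A point mass at $G$ attains the lower endpoint. For the upper endpoint we use the construction of Tsiatis (1975). Since $-d\pi\ge h\,dt$, the ratio $\pi/S^{\mathrm{KM}}$ is a survival curve. Independent times with curves $S^{\mathrm{KM}}$ and $\pi/S^{\mathrm{KM}}$ reproduce $(\pi,h)$. Conditioning on the censoring time gives the required mixture, because a constant censoring time is compatible with every copula. ∎

### A.6 Degrees of the standard families

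The formulas for $w$ follow by differentiating the generators. The rational cases then follow from $d(K)=\max(\deg D,1+\deg N)$.

For Clayton with $\theta=a/b$ in lowest terms, $y^b-p^{a+b}$ vanishes on the curve. When $i+j<a+b$, the functions $p^iw^j$ are distinct powers of $p$, because $\gcd(b,a+b)=1$. They are linearly independent, so $d(K)=a+b$.

Frank has infinite degree because the exponential function is transcendental. By Puiseux's theorem, a nonzero algebraic function is asymptotic to $cp^r$ as $p\downarrow0$, with $c\neq0$ and $r$ rational. This excludes Gumbel with $\theta>1$ and Clayton with irrational $\theta$.

For the Gaussian copula, let $\Phi$ be the standard normal distribution function and $\sigma=\sqrt{1-\rho^2}$. At $u=1/2$, the curve is
$$p=\int_{-\infty}^z\Phi(-\rho s/\sigma)\,d\Phi(s),\qquad y=\Phi(z/\sigma).$$
If $\rho>0$, then $p\sim\Phi(z)$ as $z\to-\infty$. Since $\log\Phi(z)=-z^2/2-\log|z|+O(1)$, a relation $y\sim cp^r$ would require both $r=\sigma^{-2}$ and $r=1$. This is impossible. If $\rho<0$, the same argument applies to $1/2-p$ and $1-y$ as $z\to+\infty$. Hence $d(K)=\infty$. ∎
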